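# Preservation of Query Expressibility in Ontology-Based Data Access

Claude

*Autonomous unpublished manuscript*

**Abstract.** In ontology-based data access, ontologies and mappings are extended over time, and an extension can make a source query inexpressible over the ontology's vocabulary. For a single query, this can be detected. We ask whether one can decide that an update loses no query at all. For GAV mappings, we give a negative answer in two very restricted settings. It is undecidable whether adding the single axiom $A\sqsubseteq\exists r.A$ to the empty ontology preserves all expressible UCQs. Without any ontology, it is undecidable whether adding one mapping preserves all expressible CQs. In fact, it is undecidable whether a set of UCQ views expresses any CQ. On the positive side, for DL-Lite ontologies without $\bot$, preservation of UCQs is $\Pi^p_2$-complete if the new ontology has no existential restrictions on right-hand sides, and decidable if the mappings are unchanged and join-free.

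## 1 Introduction

In ontology-based data access (OBDA), users reach a collection of data sources through the vocabulary of an ontology, and mappings say how the source data populates that vocabulary (Poggi et al. 2008). Such a system is rarely finished, as axioms and mappings keep being added. To support this way of working, Lutz, Marti, and Sabellek (2018), henceforth LMS, studied the *expressibility problem*: can a given source query be reformulated as a query over the ontology? For unions of conjunctive queries (UCQs) and global-as-view (GAV) mappings, they proved it $\Pi^p_2$-complete in DL-Lite and 2ExpTime-complete between $\mathcal{EL}$ and $\mathcal{ELHI}$. They also observed that additions can do harm. A new axiom may mix data that used to be kept apart, and strengthening the ontology can only shrink the set of expressible queries.

An engineer who is about to commit an update can thus retest any given list of queries. No list, however, contains all the queries that users will ask later. This paper asks whether the update can be certified once and for all. The *preservation problem* is to decide, given an old and a new OBDA specification, whether every source query expressible in the old one is expressible in the new one. We consider it for UCQs and for conjunctive queries (CQs).

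The closest earlier work has no ontologies. Li, Bawa, and Ullman (2001) compare sets of views by the queries that they answer, a relation they call p-containment. For conjunctive views, it is enough to test each old view against the new ones. Arenas et al. (2010) order schema mappings by the information that they transfer. They characterize this order through target rewritable queries and decide it for source-to-target tuple-generating dependencies (TGDs). Later work on expressibility in OBDA, under the name of abstraction, takes the source query as input (Cima, Lenzerini, and Poggi 2019; Leclère, Mugnier, and Pérution-Kihli 2025). Query inseparability and conservative extensions do quantify over queries, but they ask whether each *target* query keeps its answers (Bienvenu and Rosati 2016; Botoeva et al. 2016; Jung, Lutz, and Marcinkowski 2022). Preservation allows a source query to be reformulated after the update. To our knowledge, it has not been studied in the presence of ontologies, nor for CQs over views with union.

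We obtain the following results, all for GAV mappings and ontologies without $\bot$.

| Queries | Update | Preservation is |
|---|---|---|
| UCQs | DL-Lite, new ontology existential-free | $\Pi^p_2$-complete (Theorem 5) |
| UCQs | DL-Lite, mappings unchanged and join-free | decidable (Theorem 6) |
| UCQs | add $A\sqsubseteq\exists r.A$ to the empty ontology | undecidable (Theorem 8) |
| CQs | add $A\sqsubseteq B$ to the empty ontology, or add one mapping in the absence of an ontology | undecidable (Theorem 11) |

Both undecidability results also hold for rooted queries, and the first also holds for a fixed DL-Lite ontology.

Two points deserve emphasis. First, $A\sqsubseteq\exists r.A$ is about the simplest recursive axiom there is. It is a frontier-one TGD, and conservative extensions are decidable for all such TGDs (Jung, Lutz, and Marcinkowski 2022). Second, CQs are harder than UCQs. The reason is a fact about views that seems to have gone unnoticed: given finitely many unary and binary UCQ views, it is undecidable whether there is *even one* CQ that has an equivalent UCQ rewriting over them.

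Both reductions start from tiling problems. The first obtains a grid from two axes, as in the undecidability proofs for monotonic determinacy by Benedikt et al. (2020; 2024). There, the query is given and the axes come from recursion in the query or from constraints on the source. In our setting the problem for each given query is decidable, and the axes come from the anonymous part of a universal model. The second reduction needs no recursion. Its grid arises from a homomorphism between two unfoldings of one query.

## 2 Preliminaries

*Databases and Queries.* A database $D$ over a schema $\mathbf S$ is a finite set of facts, and $\mathsf{adom}(D)$ is its set of constants. We write $(D,\mathbf a)\to(D',\mathbf a')$ if some homomorphism from $D$ to $D'$ takes the tuple $\mathbf a$ to $\mathbf a'$. Homomorphisms need not fix constants. A CQ is a non-empty finite set of relational atoms with a tuple of answer variables that occur in these atoms, repetitions allowed. We identify CQs with pairs $(D,\mathbf a)$. A UCQ $q$ is a finite disjunction of CQs of the same arity, and $\mathsf{ans}_q(D)$ is its set of answers on $D$. A query is *rooted* if, in each of its CQs, every variable is connected to an answer variable. We then speak of an rCQ or rUCQ.

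*Ontologies.* We use standard description logic notation (Baader et al. 2017). All ontologies are formulated in $\mathcal{ELHI}$. By *DL-Lite* we mean DL-Lite$^{\mathcal R}_{\mathsf{horn}}$ without $\bot$. It has role inclusions and concept inclusions $B_1\sqcap\dots\sqcap B_n\sqsubseteq B$ between *basic concepts*, which are $\top$, concept names, and $\exists R.\top$ for possibly inverse roles $R$. An ontology is *existential-free* if no existential restriction occurs on the right-hand side of an inclusion.

*Ontology-Based Data Access.* A GAV mapping $\varphi\to\alpha$ has as its body a conjunction $\varphi$ of atoms over the source schema. Its head $\alpha$ is a concept or role atom whose variables occur in $\varphi$. The mapping is *join-free* if $\varphi$ is a single atom. A finite set $\mathbf M$ of mappings turns a source database $D$ into an ABox $\mathbf M(D)$ over the set $\mathsf{sch}(\mathbf M)$ of head symbols. It can thus be read as a set of UCQ views, one for each head symbol.

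An *OBDA specification* is a triple $\mathcal S=(\mathcal O,\mathbf M,\mathbf S)$ of an ontology, mappings, and a source schema. A target UCQ $q_t$ *realizes* a source UCQ $q$ in $\mathcal S$ if, for every $D$, the certain answers to $q_t$ on $\mathbf M(D)$ under $\mathcal O$ are exactly $\mathsf{ans}_q(D)$. If such a $q_t$ exists, then $q$ is *expressible* in $\mathcal S$. To avoid a degenerate case, we agree that no query has an answer on the empty ABox.

**Definition 1.** Let $\mathcal Q$ be a query language and $\mathcal S_i=(\mathcal O_i,\mathbf M_i,\mathbf S)$ for $i\in\{1,2\}$. Then $\mathcal S_2$ *$\mathcal Q$-preserves* $\mathcal S_1$ if every query from $\mathcal Q$ that is expressible in $\mathcal S_1$ is expressible in $\mathcal S_2$.

**Example 2.** Take the empty ontology and the mappings
$$\mathsf{Staff}(x)\to\mathsf{Employee}(x),\qquad \mathsf{Sup}(x,y)\to\mathsf{reportsTo}(x,y),\qquad \mathsf{Sup}(x,y)\to\mathsf{Boss}(y).$$
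The source query $q(x)=\exists y\,\mathsf{Sup}(x,y)$ is realized by $\exists y\,\mathsf{reportsTo}(x,y)$. Adding $\mathsf{Employee}\sqsubseteq\exists\mathsf{reportsTo}.\top$ breaks this realization, but $q$ is still realized by $\exists y\,\mathsf{reportsTo}(x,y)\wedge\mathsf{Boss}(y)$. In fact, Theorem 4 below implies that no UCQ is lost. If we add $\mathsf{Employee}\sqsubseteq\exists\mathsf{reportsTo}.\mathsf{Boss}$ instead, then $q$ is lost, although each of the three views remains expressible.

We write $U_{\mathcal S}(D)$ for a universal model of $\mathbf M(D)$ and $\mathcal O$, viewed as a set of facts. Its elements are the constants of $\mathbf M(D)$ and *anonymous* elements. For existential-free $\mathcal O$, there are no anonymous elements. A tuple $\mathbf a$ of constants is a certain answer to a CQ $(p,\mathbf x)$ iff $(p,\mathbf x)\to(U_{\mathcal S}(D),\mathbf a)$. Every homomorphism from $\mathbf M(D)$ to $U_{\mathcal S}(D')$ extends to $U_{\mathcal S}(D)$.

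If $\mathcal O$ is in DL-Lite, we use two further standard facts (Artale et al. 2009; LMS, Theorem 8).

- **(L1)** Every CQ $p$ over $\mathsf{sch}(\mathbf M)$ realizes a computable source UCQ $p^{\mathcal S}$, whose CQs have size polynomial in $p$ and $\mathcal S$. Recognizing certain answers on a given ABox is in NP.
- **(L2)** The anonymous elements can be taken to be words $cR_1\cdots R_m$, with $c$ a constant and the $R_i$ roles. They form a tree below each $c$, determined by the basic concepts that $c$ satisfies in $\mathbf M(D)$. The concept names and children of $cR_1\cdots R_m$, and the roles that link it to its parent, depend only on $R_m$. No anonymous element has a loop.

For the empty ontology, $p^{\mathcal S}$ is the disjunction $\mathbf M^-(p)$ of all *unfoldings* of $p$. An unfolding replaces each atom of $p$ with the body of a mapping for that atom, using fresh copies of the variables that are not in the head. We use unfoldings only when no head repeats a variable.

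*Tilings.* A tile $t$ has colours $\mathsf{west}(t)$, $\mathsf{east}(t)$, $\mathsf{south}(t)$, and $\mathsf{north}(t)$. We assume that horizontal colours are distinct from vertical ones. Write $t\rhd_1t'$ if $\mathsf{east}(t)=\mathsf{west}(t')$, and $t\rhd_2t'$ if $\mathsf{north}(t)=\mathsf{south}(t')$. A tiling $\tau$ must satisfy $\tau(i,j)\rhd_1\tau(i+1,j)$ and $\tau(i,j)\rhd_2\tau(i,j+1)$. It is undecidable whether a finite tile set tiles $\mathbb N^2$, or equivalently all finite squares (Berger 1966). It is also undecidable whether it tiles some torus $\mathbb Z_n\times\mathbb Z_m$ (Gurevich and Koryakov 1972).

## 3 Characterizations

We first recast the characterization of expressibility from LMS (Theorem 6) in terms of universal models. For tuples of constants $\mathbf a$ and $\mathbf a'$, write
$$(D,\mathbf a)\rightsquigarrow_{\mathcal S}(D',\mathbf a')\quad\text{if}\quad(\mathbf M(D),\mathbf a)\to(U_{\mathcal S}(D'),\mathbf a').$$

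**Lemma 3.** A UCQ $q$ is expressible in $\mathcal S$ iff the following hold for all $D$ and all $\mathbf a\in\mathsf{ans}_q(D)$:

- **(E1)** all constants of $\mathbf a$ occur in $\mathbf M(D)$;
- **(E2)** $(D,\mathbf a)\rightsquigarrow_{\mathcal S}(D',\mathbf a')$ implies $\mathbf a'\in\mathsf{ans}_q(D')$.

In this case, $q$ is realized by the disjunction $\mathbf M(q)$ of the CQs $(\mathbf M(p),\mathbf x)$, where $(p,\mathbf x)$ ranges over the CQs in $q$.

*Proof.* "only if". Certain answers satisfy (E1) by definition. They satisfy (E2) since a homomorphism from $\mathbf M(D)$ to $U_{\mathcal S}(D')$ extends to $U_{\mathcal S}(D)$.

"if". Let $(p,\mathbf x)$ be a CQ in $q$. By (E1), the variables $\mathbf x$ occur in $\mathbf M(p)$. Moreover $\mathbf M(p)\neq\emptyset$, since otherwise (E2) would make $q$ true on the empty database. So $\mathbf M(q)$ is a UCQ. If $(p,\mathbf x)\to(D',\mathbf a')$, then $(\mathbf M(p),\mathbf x)\to(\mathbf M(D'),\mathbf a')$, so $\mathbf a'$ is a certain answer to $\mathbf M(q)$. Conversely, if $\mathbf a'$ is a certain answer to $(\mathbf M(p),\mathbf x)$ on $\mathbf M(D')$, then $(p,\mathbf x)\rightsquigarrow_{\mathcal S}(D',\mathbf a')$, and (E2) gives $\mathbf a'\in\mathsf{ans}_q(D')$. ∎

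When two specifications are given, we abbreviate $U_{\mathcal S_i}$ and $\rightsquigarrow_{\mathcal S_i}$ by $U_i$ and $\rightsquigarrow_i$. The next theorem characterizes preservation for updates of the ontology.

**Theorem 4.** Let $\mathcal S_i=(\mathcal O_i,\mathbf M,\mathbf S)$ with $\mathcal O_1$ in DL-Lite. Then $\mathcal S_2$ UCQ-preserves $\mathcal S_1$ iff $\rightsquigarrow_2$ is contained in $\rightsquigarrow_1$. If $(D,\mathbf a)\rightsquigarrow_2(D',\mathbf a')$ holds and $(D,\mathbf a)\rightsquigarrow_1(D',\mathbf a')$ fails, then $(\mathbf M(D),\mathbf a)^{\mathcal S_1}$ is expressible in $\mathcal S_1$ but not in $\mathcal S_2$.

*Proof.* Condition (E1) is the same for both specifications, so "if" follows from Lemma 3. For the rest, the query $(\mathbf M(D),\mathbf a)^{\mathcal S_1}$ is expressible in $\mathcal S_1$ by definition. It returns $\mathbf a$ on $D$ and does not return $\mathbf a'$ on $D'$. It thus violates (E2) in $\mathcal S_2$. ∎

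## 4 UCQ-Preservation in DL-Lite: Two Decidable Cases

Example 2 shows that testing the views one by one does not suffice in general. It does suffice when the new ontology is existential-free. This extends the test of Li, Bawa, and Ullman.

**Theorem 5.** Let $\mathcal O_1$ be in DL-Lite and let $\mathcal O_2$ be existential-free.

1. $\mathcal S_2$ UCQ-preserves $\mathcal S_1$ iff $\alpha^{\mathcal S_1}$ is expressible in $\mathcal S_2$ for every quantifier-free query $\alpha$ of the form $A(x)$ or $r(x,y)$ over $\mathsf{sch}(\mathbf M_1)$.
2. If $\mathcal O_2$ is also in DL-Lite, then UCQ-preservation is $\Pi^p_2$-complete. Hardness holds already for empty ontologies.

*Proof.* In Point 1, "only if" is immediate. For "if", let $q$ be expressible in $\mathcal S_1$. Every fact $\alpha(\mathbf b)$ of $\mathbf M_1(D)$ yields an answer $\mathbf b$ to $\alpha^{\mathcal S_1}$ on $D$. By (E1) for these queries, $\mathsf{adom}(\mathbf M_1(D))\subseteq\mathsf{adom}(\mathbf M_2(D))$. Hence $q$ satisfies (E1) in $\mathcal S_2$.

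Now let $\mathbf a\in\mathsf{ans}_q(D)$, and let $h$ witness $(D,\mathbf a)\rightsquigarrow_2(D',\mathbf a')$. All values of $h$ are constants, so $(D,\mathbf b)\rightsquigarrow_2(D',h(\mathbf b))$ for every fact $\alpha(\mathbf b)$ of $\mathbf M_1(D)$. By (E2) for $\alpha^{\mathcal S_1}$, we get $\alpha(h(\mathbf b))\in U_1(D')$. Thus $h$ also witnesses $(D,\mathbf a)\rightsquigarrow_1(D',\mathbf a')$, and $\mathbf a'\in\mathsf{ans}_q(D')$ follows.

For the upper bound in Point 2, we guess an atom $\alpha$ and a violation of (E1) or (E2) by $\alpha^{\mathcal S_1}$ in $\mathcal S_2$. By (L1) for $\alpha$, the database $D$ in the violation can be shrunk to polynomial size. By (L1) for the CQ $(\mathbf M_2(D),\mathbf a)$, so can $D'$. With an NP oracle, we can compute the ABoxes $\mathbf M_i(D)$ and $\mathbf M_i(D')$ and check the guess in polynomial time.

For the lower bound, we use that it is $\Pi^p_2$-hard to decide whether a Boolean CQ $q$ is expressible in $(\emptyset,\mathbf M,\mathbf S)$ (LMS, Theorem 11 and its proof). Take a fresh source relation $X$, a fresh concept name $A$, and a fresh variable $x$. Let
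$$\mathbf M_1=\{q\wedge X(x)\to A(x)\},\qquad \mathbf M_2=\mathbf M\cup\{X(x)\to A(x)\}.$$
By Point 1, preservation holds iff $q\wedge X(x)$ is expressible with $\mathbf M_2$. If $q$ is expressible with $\mathbf M$, then $\mathbf M(q)\wedge A(x)$ is a realization. Otherwise, some $D$ and $D'$ violate (E2) for $q$. Adding $X(c)$ to both, with $c$ fresh, gives a violation for $q\wedge X(x)$. ∎

We next admit existential restrictions and restrict the mappings instead.

**Theorem 6.** UCQ-preservation is decidable for specifications $\mathcal S_i=(\mathcal O_i,\mathbf M,\mathbf S)$ with DL-Lite ontologies and a common set $\mathbf M$ of join-free mappings.

For join-free mappings, $\mathbf M(D)$ is the union of the ABoxes $\mathbf M(\{f\})$ with $f\in D$. Each of these has at most $n$ facts, where $n$ is the number of mappings. Call a fact of $U_2(D)$ *supported* if it is in the image of a homomorphism from $\mathbf M(\{f\})$ to $U_2(D)$, for some source fact $f$ that need not be in $D$. Let $V(D)$ be the set of supported facts. Call $D$ *good* if every finite $K\subseteq V(D)$ has a homomorphism to $U_1(D)$ that is the identity on constants.

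**Lemma 7.** $\mathcal S_2$ UCQ-preserves $\mathcal S_1$ iff all databases are good.

*Proof.* "if". If $h$ witnesses $(D,\mathbf a)\rightsquigarrow_2(D',\mathbf a')$, then $h(\mathbf M(D))$ is a finite subset of $V(D')$. Composing homomorphisms gives $(D,\mathbf a)\rightsquigarrow_1(D',\mathbf a')$, and Theorem 4 applies.

"only if". Let $K\subseteq V(D')$ be finite. For each $\kappa\in K$, choose a source fact $f_\kappa$, a fact $\alpha_\kappa\in\mathbf M(\{f_\kappa\})$, and a homomorphism $h_\kappa:\mathbf M(\{f_\kappa\})\to U_2(D')$ with $h_\kappa(\alpha_\kappa)=\kappa$. If $h_\kappa$ sends an argument of $\alpha_\kappa$ to an anonymous element $w$, rename that argument to $\hat w$. Rename all other constants apart. Since anonymous elements have no loops, this renaming is injective on each $f_\kappa$.

Put $D=\{f_\kappa\mid\kappa\in K\}$. The $h_\kappa$ combine into a homomorphism $h:\mathbf M(D)\to U_2(D')$. Let $\mathbf a$ list the elements that $h$ sends to constants. By Theorem 4, some $g:\mathbf M(D)\to U_1(D')$ agrees with $h$ on $\mathbf a$. The map that fixes constants and sends $w$ to $g(\hat w)$ takes each $\kappa$ to $g(\alpha_\kappa)\in U_1(D')$. ∎

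*Proof of Theorem 6.* We first bound the size of a database $D$ that is not good. Let $K$ witness this. Since constants are fixed, we may assume that $K$ is a single fact about constants, or that all facts of $K$ contain an anonymous element below the same constant $c$. In the first case, (L1) gives a $D_0\subseteq D$ of polynomial size with $K\subseteq V(D_0)$.

In the second case, consider the CQs $(p,\mathbf x)$ where $p\subseteq\mathbf M(\{f\})$ for some $f$ and $\mathbf x$ has no repetitions. Up to renaming, there are finitely many. By (L1), there is a $D_0\subseteq D$ of computably bounded size such that

- $c$ satisfies the same basic concepts in $\mathbf M(D_0)$ as in $\mathbf M(D)$, and
- each of these CQs that has the answer $(c,\dots,c)$ in $U_2(D)$ also has it in $U_2(D_0)$.

The tree below $c$ is then the same in both models. Given $h:\mathbf M(\{f\})\to U_2(D)$, let $p$ consist of the facts whose image contains no anonymous element below $c$. Elements shared by $p$ and the remaining facts are sent to $c$. We can therefore redefine $h$ on $p$ so that it maps into $U_2(D_0)$. Hence $K\subseteq V(D_0)$. In both cases $D_0$ is not good, because $U_1(D_0)$ maps to $U_1(D)$ with constants fixed.

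It remains to decide whether a given $D$ is good. Consider a fact whose deepest element is the anonymous word $w$. The component of $\mathbf M(\{f\})$ that supports it is mapped within distance $n$ of $w$, and the other components can be mapped independently. By (L2), whether the fact is supported thus depends only on its form and on the last $n+1$ letters of $w$, counting the constant as a letter. This dependence is computable.

Take a fresh role name $r_\sigma$ for each such suffix $\sigma$, and a fresh concept name $A_c$ for each constant $c$. Build a DL-Lite knowledge base $\mathcal K$ as follows.

- The ABox contains the supported facts about constants and all facts $A_c(c)$.
- Inclusions $A_c\sqsubseteq\exists r_{cR}.\top$ and $\exists r_\sigma^-.\top\sqsubseteq\exists r_{\sigma'}.\top$ generate the children of each element, as in $U_2(D)$.
- Inclusions $\exists r_\sigma^-.\top\sqsubseteq A$ and $r_\sigma\sqsubseteq R$ generate the supported facts at each anonymous element.

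Then $V(D)$ is the restriction to $\mathsf{sch}(\mathbf M)$ of a universal model of $\mathcal K$. So $D$ is good iff, for every CQ over $\mathsf{sch}(\mathbf M)$, each certain answer on $\mathcal K$ is a certain answer on $(\mathcal O_1,\mathbf M(D))$. This is query entailment between knowledge bases relative to a signature, which is decidable even in Horn-$\mathcal{ALCHI}$ (Botoeva et al. 2016). ∎

## 5 UCQ-Preservation under a Fixed Ontology: Undecidability

We show that decidability fails once existential restrictions and joins are both admitted.

**Theorem 8.** Let $\mathcal O$ be the $\mathcal{EL}$-ontology $\{A\sqsubseteq\exists r.A\}$ or the DL-Lite ontology $\{A\sqsubseteq\exists r_0.\top,\ \exists r_0^-.\top\sqsubseteq A,\ r_0\sqsubseteq r\}$. There is a fixed schema $\mathbf S$ such that, for $\mathcal Q\in\{\text{UCQ},\text{rUCQ}\}$, it is undecidable

1. given $\mathbf M$, whether $(\mathcal O,\mathbf M,\mathbf S)$ $\mathcal Q$-preserves $(\emptyset,\mathbf M,\mathbf S)$;
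2. given $\mathbf M_0$ and a mapping $\mu$, whether $(\mathcal O,\mathbf M_0\cup\{\mu\},\mathbf S)$ $\mathcal Q$-preserves $(\mathcal O,\mathbf M_0,\mathbf S)$.

We will have $\mathsf{sch}(\mathbf M)=\{A,B,r\}$. Let $\mathcal S_1=(\emptyset,\mathbf M,\mathbf S)$ and $\mathcal S_2=(\mathcal O,\mathbf M,\mathbf S)$. For both choices of $\mathcal O$, and ignoring $r_0$, we can take $U_2(D')$ to be $\mathbf M(D')$ with an infinite $r$-path $c=c^0,c^1,c^2,\dots$ attached to each constant $c$ that satisfies $A$. We call this path a *ray*, and $n$ the *depth* of $c^n$. Every anonymous element has exactly one $r$-predecessor and one $r$-successor, and it does not satisfy $B$.

By Theorem 4, preservation holds iff whatever part of an ABox $\mathbf M(D)$ can be mapped into rays can also be mapped into $\mathbf M(D')$. Given a tile set $T$, we let the mappings attach to each such $c$ a finite digraph $\Theta$ that encodes $T$. Depths in the rays serve as grid coordinates, and a tiling says where in $\Theta$ to send each element.

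*The digraph.* Each vertex of $\Theta$ has a *rank* in $\{0,\dots,11\}$. For $i\in\{0,1,2,4,6,8,10\}$ there is a single vertex of rank $i$, also called $i$. For $k\in\{0,\dots,4\}$, the vertices of rank $2k+3$ are the pairs $(k,t)$ with $t\in T\cup\{*\}$, where $*$ is a wildcard. The following pairs of vertices *clash*:

- $1$ and $(0,*)$;
- $(k,t)$ and $(k',t')$, if $k'\equiv k+d \pmod 5$ for some $d\in\{1,2\}$, $t\in T$, and either $t'=*$ or $t\not\rhd_d t'$.

There is an edge from $\xi$ to $\xi'$ iff $\xi$ has smaller rank than $\xi'$ and the two do not clash. In particular, $0$ has an edge to every other vertex.

For $k\ne k'$, exactly one of $k'-k$ and $k-k'$ is congruent to $1$ or $2$ modulo 5. We will give position $(i,j)$ the class $k=(i+2j)\bmod 5$. The classes of two adjacent positions then reveal in which direction they are adjacent. Ranks will be enforced by directed paths, a standard device for digraph homomorphisms (Hell and Nešetřil 2004).

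*The mappings.* The schema $\mathbf S$ has unary relations $P_0,\dots,P_{11}$, binary relations $E$ and $F$, and a 7-ary relation $C$. An element that satisfies $P_i$ is said to have rank $i$. Let $\theta$ be the conjunction of the atoms $F(x_\xi,x_{\xi'})$ for all edges $(\xi,\xi')$ of $\Theta$. For $\mathbf y=(u_1,v_1,w_1,u_2,v_2,w_2)$, put
$$\mathsf{cell}_k(x,\mathbf y)=C(x,\mathbf y)\wedge P_{2k+3}(x)\wedge\bigwedge_{d=1,2}\big(P_2(u_d)\wedge P_4(v_d)\wedge P_6(w_d)\big).$$
The depth of $u_d$ will be the $d$-th coordinate of $x$. The set $\mathbf M$ consists of the following mappings, for all $k\in\{0,\dots,4\}$ and $d\in\{1,2\}$. Several heads abbreviate one mapping per head.

- **(M1)** $P_i(x)\wedge P_j(x)\to B(x)$ for $i\neq j$.
- **(M2)** $\theta\to A(x_0)$, $\ \theta\to B(x_\xi)$ for every vertex $\xi$, and $\theta\to r(x_\xi,x_{\xi'})$ for every edge $(\xi,\xi')$.
- **(M3)** $P_i(x)\wedge E(x,x')\wedge P_{i+1}(x')\to r(x,x')$ for $i<11$.
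- **(M4)** $\mathsf{cell}_k(x,\mathbf y)\to r(u_d,v_d),\ r(v_d,w_d)$.
- **(M5)** $\mathsf{cell}_k(x,\mathbf y)\wedge\mathsf{cell}_k(x,\mathbf y')\to r(u'_d,v_d)$.
- **(M6)** $\mathsf{cell}_k(x,\mathbf y)\wedge E(x,x')\wedge\mathsf{cell}_{k'}(x',\mathbf y')\to r(u'_d,w_d),\ r(u'_{3-d},v_{3-d}),\ \eta$. Here $k'=(k+d)\bmod5$, and $\eta$ is $r(x,x')$ if $k<k'$ and $r(x',x)$ otherwise.
- **(M7)** $P_1(o)\wedge E(o,x)\wedge\mathsf{cell}_0(x,\mathbf y)\to r(o,x),\ r(o,u_1),\ r(o,u_2)$.

Every head in (M3)–(M7) leads from a variable of smaller rank to one of larger rank.

**Lemma 9.** If $T$ tiles $\mathbb N^2$, then $\mathcal S_2$ UCQ-preserves $\mathcal S_1$.

*Proof.* Let $\tau$ be a tiling and $h:\mathbf M(D)\to U_2(D')$ a homomorphism. Let $N$ be the set of elements that $h$ sends to anonymous elements. By Theorem 4, it suffices to find a homomorphism $g:\mathbf M(D)\to\mathbf M(D')$ that agrees with $h$ outside $N$.

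No element of $N$ satisfies $B$. By (M1) and (M2), all facts of $\mathbf M(D)$ that contain an element of $N$ are therefore $r$-facts produced by (M3)–(M7), and each element of $N$ has exactly one rank. For $x\in N$, let $\delta(x)$ be the depth of $h(x)$. The shape of rays gives:

$(\dagger)$ If $x\in N$ and $r(x,y)\in\mathbf M(D)$, then $y\in N$ and $\delta(y)=\delta(x)+1$. If also $r(x',y)\in\mathbf M(D)$, then $h(x')=h(x)$.

Say that $x\in N$ is *placed at* $(i,j)$ if $D\models\mathsf{cell}_k(x,\mathbf y)$ for some $k$ and $\mathbf y$ with $u_1,u_2\in N$ and $(\delta(u_1),\delta(u_2))=(i,j)$. By (M4), (M5), and $(\dagger)$, every $\mathbf y'$ with $D\models\mathsf{cell}_k(x,\mathbf y')$ then has $h(u'_d)=h(u_d)$ for $d=1,2$. So the place is unique, and every such $\mathbf y'$ witnesses it.

Define a rank-preserving map $\gamma$ from $N$ to $\Theta$. If $x$ has rank $2k+3$, put $\gamma(x)=(k,\tau(i,j))$ when $x$ is placed at $(i,j)$, and $\gamma(x)=(k,*)$ when it is not placed. For the other ranks there is only one choice.

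We claim that $\gamma$ sends $r$-facts within $N$ to edges. Ranks increase along these facts, so we only need to exclude clashes. A clash involves two odd ranks, which leaves two cases.

- The fact is $r(o,x)$ from (M7). Since $o\in N$, we have $u_1,u_2\in N$ by $(\dagger)$. Thus $x$ is placed and $\gamma(x)\neq(0,*)$.
- The fact is $\eta$ from (M6). If $x$ is not placed, then $\gamma(x)=(k,*)$ and there is no clash. Otherwise, (M4), (M6), and $(\dagger)$ give $h(u'_d)=h(v_d)$ and $h(u'_{3-d})=h(u_{3-d})$. So $x'$ is placed one step from $x$ in direction $d$. There is no clash because $\tau$ is a tiling.

Every fact $A(c)\in\mathbf M(D')$ comes from a match of $\theta$. By (M2), this match gives a homomorphism $\pi_c$ from $\Theta$ to the $r$-facts of $\mathbf M(D')$ with $\pi_c(0)=c$. Put $g(x)=\pi_c(\gamma(x))$ if $x\in N$ and $h(x)$ is on the ray of $c$. Put $g(x)=h(x)$ for $x\notin N$.

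Facts without elements of $N$ are preserved, since $\mathcal O$ derives no new facts about constants. An $r$-fact within $N$ is sent by $h$ into a single ray, so it is preserved by the claim. By $(\dagger)$, the only remaining facts are $r(x,y)$ with $x\notin N$ and $y\in N$. Here $h(x)=c$ and $h(y)=c^1$ for some $c$. As $y$ has positive rank, $(0,\gamma(y))$ is an edge of $\Theta$, and $\pi_c$ sends it to $(g(x),g(y))$. ∎

**Lemma 10.** If $T$ does not tile $\mathbb N^2$, then some rUCQ is expressible in $\mathcal S_1$, by a target CQ that uses only $r$, and is not expressible in $\mathcal S_2$.

*Proof.* Choose $n$ such that $T$ does not tile the $n\times n$ square. Let $D$ consist of the following facts.

- For $0\le i,j<n$, the facts of $\mathsf{cell}_k(x_{ij},\mathbf y_{ij})$, where $k=(i+2j)\bmod5$ and all listed constants are distinct.
- $E(x_{ij},x_{i+1,j})$ and $E(x_{ij},x_{i,j+1})$, whenever both constants exist.
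- $P_1(o)$ and $E(o,x_{00})$.
- For each $x\in\{o\}\cup\{x_{ij}\mid 0\le i,j<n\}$, an $E$-path through twelve elements of ranks $0,\dots,11$, in this order. The path contains $x$ at the position of its rank, and its other elements are fresh.

Mappings (M1) and (M2) do not apply, so $\mathbf M(D)$ consists of $r$-facts. It is connected, and (M3) copies exactly the paths from the last item.

We define integer levels $\lambda$ that increase by one along every $r$-fact. Put
$$\lambda(o)=-1,\qquad\lambda(x_{ij})=i+j-2\Big\lfloor\frac{i+2j}{5}\Big\rfloor.$$
Give the six constants in $\mathbf y_{ij}$ the levels $i,\,i+1,\,i+2,\,j,\,j+1,\,j+2$, and extend $\lambda$ along the paths. A step to the right or upwards increases $i+j$ by one. It increases the floor, by one, exactly when the class decreases. So the level rises by one if $k<k'$ and falls by one otherwise, which matches the direction of $\eta$. All other heads are immediate.

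Let $D'$ be $\Theta$ written with the relation $F$. The $r$-facts of $\mathbf M(D')$ are exactly the edges of $\Theta$, and $A(0)\in\mathbf M(D')$. Choose an element $z$ of minimum level. Sending each $x$ to depth $\lambda(x)-\lambda(z)$ on the ray of $0$ shows $(D,z)\rightsquigarrow_2(D',0)$.

Suppose that there were a homomorphism $g:\mathbf M(D)\to\mathbf M(D')$. Ranks strictly increase along edges of $\Theta$, so $g$ preserves ranks on the twelve-element paths. Hence $g(o)=1$ and $g(x_{ij})=((i+2j)\bmod 5,\ t_{ij})$ for some $t_{ij}\in T\cup\{*\}$. The fact $r(o,x_{00})$ forces $t_{00}\in T$. By induction on $i+j$, the facts $\eta$ force all $t_{ij}$ to be in $T$ and to form a tiling. This contradicts the choice of $n$.

By Theorem 4, the unfolding $\mathbf M^-(\mathbf M(D),z)$ is expressible in $\mathcal S_1$ and not in $\mathcal S_2$. It is rooted because $\mathbf M(D)$ and all mapping bodies are connected. ∎

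*Proof of Theorem 8.* Point 1 follows from Lemmas 9 and 10. For Point 2, let $\mu$ be $\theta\to A(x_0)$ and let $\mathbf M_0=\mathbf M\setminus\{\mu\}$. With $\mathbf M_0$ there are no $A$-facts, so $\mathcal O$ has no effect. By Lemma 3, every query expressible in $(\mathcal O,\mathbf M_0,\mathbf S)$ has a realization over $\{B,r\}$, and this is also a realization in $\mathcal S_1$. If $T$ tiles $\mathbb N^2$, preservation thus follows from Lemma 9. Otherwise, the query from Lemma 10 is expressible in $(\mathcal O,\mathbf M_0,\mathbf S)$ and is lost. ∎

## 6 CQ-Preservation without Existential Axioms: Undecidability

For CQs, even the updates covered by Theorem 5 lead to undecidability. Unfolding a target CQ yields a union, and it is impossible to tell whether any such union collapses to a single CQ.

**Theorem 11.** For $\mathcal Q\in\{\text{CQ},\text{rCQ}\}$, it is undecidable, given $\mathbf M$ and $\mathbf S$,

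1. whether some query from $\mathcal Q$ is expressible in $(\emptyset,\mathbf M,\mathbf S)$;
2. whether $(\{A\sqsubseteq B\},\mathbf M,\mathbf S)$ $\mathcal Q$-preserves $(\emptyset,\mathbf M,\mathbf S)$;
3. whether $(\emptyset,\mathbf M\cup\{Y(z)\to B(z)\},\mathbf S)$ $\mathcal Q$-preserves $(\emptyset,\mathbf M,\mathbf S)$.

This holds even if $\mathbf M$ has exactly two mappings for each head symbol.

We reduce from torus tiling. We may assume that if $T$ tiles a torus, then it tiles $\mathbb Z_n\times\mathbb Z_{n+1}$ for some $n\geq2$. To ensure this, extend $T$ as follows. For every vertical colour $c$, add a new colour $c^+$ and a *copy tile* with south colour $c$, north colour $c^+$, and a new colour $\#$ on both sides. For every original tile, add a variant whose south colour $c$ is replaced with $c^+$.

A torus tiling by the original set can be repeated to size $n\times n$, and one row of copy tiles can then be inserted. Conversely, in a torus tiling by the extended set, each row consists entirely of copy tiles or contains none, and copy rows are never adjacent. Deleting them and erasing the marks $^+$ leaves a torus tiling by the original set.

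*The mappings.* The source schema has unary relations $L,R,W,Y,Z$, binary relations $P,Q$, and a binary relation $E_c$ for every colour $c$. Let
$$\rho(x)=R(x)\wedge Z(x)\wedge Q(x,x)\wedge\bigwedge_cE_c(x,x).$$
The head symbols are a role name $r_t$ for each tile $t$, a role name $\ell$, and concept names $A$ and $B$. Each has an $\alpha$-mapping and a $\beta$-mapping, with the following bodies.

| Head | $\alpha$-body | $\beta$-body |
|---|---|---|
| $r_t(x,y)$ | $L(x),L(y),R(m),E_{\mathsf{east}(t)}(x,m),E_{\mathsf{north}(t)}(y,m)$ | $\rho(x),\rho(y),L(m),E_{\mathsf{south}(t)}(m,x),E_{\mathsf{west}(t)}(m,y),Q(m,x)$ |
| $\ell(z,x)$ | $P(z,m),R(m),Q(x,m),L(x)$ | $P(z,x),\rho(x)$ |
| $B(z)$ | $W(z),P(z,m),R(m),Q(x,m),L(x)$ | $W(z),Z(z)$ |
| $A(z)$ | $Y(z)$ | $Z(z)$ |

For a target CQ $G$, let $\alpha(G)$ be the unfolding that uses only $\alpha$-bodies, and let $\beta(G)$ be the one that uses only $\beta$-bodies. Atoms $r_t(x,y)$ are *tile atoms*. The fresh copy of $m$ introduced for an atom $e$ is its *midpoint*, written $m^\alpha_e$ or $m_e^\beta$.

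The first row carries the reduction. A homomorphism from $\alpha(G)$ to $\beta(G)$ must exchange endpoints and midpoints of tile atoms, and this forces a grid. An unfolding that mixes the two kinds of bodies will contain a point that absorbs the whole grid. The role $\ell$ provides a root, and $A$ and $B$ serve Points 2 and 3.

**Lemma 12.** If some CQ is expressible in $(\emptyset,\mathbf M,\mathbf S)$, then $T$ tiles a torus.

*Proof.* Let $q$ be an expressible CQ and $G=\mathbf M(q)$. By Lemma 3, $q$ is equivalent to $\mathbf M^-(G)$. By the homomorphism criterion for UCQ containment (Sagiv and Yannakakis 1980), some unfolding $p$ of $G$ maps to $q$, and $q$ maps to every unfolding. In particular, $p$ maps to $\alpha(G)$. The relation $Z$ occurs in every $\beta$-body and in no $\alpha$-body, so $p=\alpha(G)$. Hence there is a homomorphism $f:\alpha(G)\to\beta(G)$.

Since $Y$ occurs in no $\beta$-body, $G$ has no $A$-atom. As $G$ is non-empty, $\alpha(G)$ then contains an $L$-atom. The elements of $\beta(G)$ that satisfy $L$ are exactly the midpoints of tile atoms, so $G$ contains a tile atom. Moreover, for each variable $x$ of a tile atom there is a unique tile atom $\phi(x)$ with $f(x)=m^\beta_{\phi(x)}$.

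For $e=r_t(x,y)$, put $H(e)=\phi(x)$, $V(e)=\phi(y)$, and $\mathsf{tile}(e)=t$. Let $v=f(m_e^\alpha)$. Then $\beta(G)$ contains
$$E_{\mathsf{east}(t)}(m^\beta_{H(e)},v)\quad\text{and}\quad E_{\mathsf{north}(t)}(m^\beta_{V(e)},v).$$
In $\beta(G)$, the midpoint of a tile atom has exactly two outgoing coloured edges. One carries the south colour and leads to the first argument of the atom. The other carries the west colour and leads to the second argument. Since horizontal and vertical colours are distinct, it follows that

- $t\rhd_1\mathsf{tile}(H(e))$, and $v$ is the second argument of $H(e)$;
- $t\rhd_2\mathsf{tile}(V(e))$, and $v$ is the first argument of $V(e)$.

Consequently $V(H(e))=\phi(v)=H(V(e))$.

Thus $H$ and $V$ are commuting maps on a non-empty finite set, say of size $k$. For $n=k!$ we have $H^{2n}=H^n$ and $V^{2n}=V^n$. For any tile atom $e$, the function $\tau(i,j)=\mathsf{tile}(H^{n+i}V^{n+j}(e))$ is then a tiling with period $n$ in both directions. ∎

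**Lemma 13.** If $T$ tiles a torus, then some unary rCQ is expressible in $(\emptyset,\mathbf M,\mathbf S)$ and in neither of the two updated specifications from Theorem 11.

*Proof.* Let $\tau$ tile $\Gamma=\mathbb Z_n\times\mathbb Z_{n+1}$. Let $G_0$ have the answer variable $z$, the quantified variables $g\in\Gamma$, and for each $g\in\Gamma$ the atoms
$$e_g=r_{\tau(g)}\big(g+(1,0),\ g+(0,1)\big)\qquad\text{and}\qquad \ell_g=\ell(z,g).$$
Since $n$ and $n+1$ are coprime, $(-1,1)$ generates $\Gamma$. The tile atoms therefore form a single cycle through $\Gamma$. Put
$$G=G_0\wedge B(z),\qquad q(z)=\alpha(G_0)\wedge W(z).$$
The CQ $q$ is rooted. It is equivalent to the unfolding $\alpha(G)$, since the $\alpha$-body of $B(z)$ without $W(z)$ folds onto that of any $\ell_g$. To prove that $G$ realizes $q$, it remains to map $q$ to every unfolding $p$ of $G$, fixing $z$. Every such $p$ contains $W(z)$. There are three cases.

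*All atoms of $G_0$ are unfolded by $\alpha$.* Then $q\subseteq p$.

*All atoms of $G_0$ are unfolded by $\beta$.* Use the map
$$g\mapsto m^\beta_{e_g},\qquad m^\alpha_{e_g}\mapsto g+(1,1),\qquad m^\alpha_{\ell_g}\mapsto g+(1,0).$$
It preserves $L$, $R$, and $P$. It preserves $Q$ because $g+(1,0)$ is the first argument of $e_g$. The two coloured atoms in the $\alpha$-body of $e_g$ are sent to
$$E_{\mathsf{east}(\tau(g))}\big(m^\beta_{e_{g+(1,0)}},\ g+(1,1)\big)\quad\text{and}\quad E_{\mathsf{north}(\tau(g))}\big(m^\beta_{e_{g+(0,1)}},\ g+(1,1)\big).$$
Now $g+(1,1)$ is the second argument of $e_{g+(1,0)}$ and the first argument of $e_{g+(0,1)}$. Both atoms are thus in $p$, because $\tau$ is a tiling.

*Both kinds of bodies are used for $G_0$.* The tile atoms form one cycle through $\Gamma$, and every $\ell$-atom meets this cycle. Some $g\in\Gamma$ therefore occurs both in an atom unfolded by $\alpha$ and in an atom unfolded by $\beta$. So $p$ contains $L(g)$ and $\rho(g)$. Send all of $\Gamma$ and all midpoints of tile atoms to $g$. Send all midpoints of $\ell$-atoms to $g$ if $\ell_g$ is unfolded by $\beta$, and to $m^\alpha_{\ell_g}$ otherwise. In either case this is a homomorphism.

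Finally, let $D$ be $q$ viewed as a database, and obtain $D'$ by replacing $W(z)$ with $Y(z)$. The relation $W$ occurs only in the bodies for $B$, so $B(z)$ is the only fact of $\mathbf M(D)$ that is missing from $\mathbf M(D')$. Both updates supply $B(z)$ on $D'$, and neither adds anything to $\mathbf M(D)$ on $D$. Hence $(D,z)\rightsquigarrow(D',z)$ in both updated specifications. But $q$ has no answer on $D'$, so (E2) fails. ∎

*Proof of Theorem 11.* If $T$ tiles no torus, then no CQ is expressible by Lemma 12, and both updates are preserving. If $T$ tiles a torus, then Lemma 13 provides an expressible rCQ that both updates lose. ∎

Expressibility of a given CQ is decidable, so Point 1 has the following consequence.

**Corollary 14.** There is no computable function $b$ such that every set $\mathbf M$ of GAV mappings that expresses some CQ, with the empty ontology, expresses one of size at most $b(|\mathbf M|)$.

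## 7 Conclusion

The test of LMS can be run on any finite list of queries. For UCQs, an old ontology in DL-Lite, and an existential-free new one, the old atomic queries form a complete list. In the settings of Theorems 8 and 11, no complete finite list can be computed.

Several cases remain open. The ontologies in Theorem 8 are recursive, and we do not know whether UCQ-preservation is decidable with joins and non-recursive axioms such as $A\sqsubseteq\exists r.\top$. Theorem 5 requires the old ontology to be in DL-Lite. For an old ontology in $\mathcal{EL}$, atomic target queries need not realize any UCQ, so a different test would be needed. We have not determined the exact complexity in Theorem 6, nor whether CQ-preservation is decidable for join-free mappings. It would also be useful to extend the positive results to ontologies with $\bot$.
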